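# GLOBAL CONVERGENCE OF FIXED PENALTY MULTIPLIER METHODS FOR NONCONVEX PROBLEMS UNDER AN ERROR BOUND ON FACES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The iteration that alternates a damped Hestenes–Powell multiplier update with one gradient step on the augmented Lagrangian is studied for nonconvex $C^2$ problems with equality and inequality constraints. The starting point is assumed to lie in a compact level set of the constraint violation that contains no infeasible stationary point. Every face of the feasible set is assumed to have a local error bound.

For a large fixed penalty and step lengths in a stated range, the iterates and multipliers are proved to be bounded in two cases. Under the Mangasarian–Fromovitz condition, only $O(\varepsilon^{-2})$ iterates have a Kuhn–Tucker residual above $\varepsilon$. For semialgebraic or analytic data no further constraint qualification is needed, and the whole sequence converges. Examples show that Slater's condition cannot replace the error bound, and that the lower limit on the multiplier step has the right order.

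**TABLE OF CONTENTS**

1. Introduction
2. Discussion of descent properties
3. Discussion of global convergence
4. Presentation of algorithms
5. Behaviour on two test problems
6. Conclusions
7. References
8. Appendix

## 1. INTRODUCTION

The problem considered is

$$\text{minimize } f(x),\qquad g_i(x)=0\ \ (i\le p),\qquad g_i(x)\le 0\ \ (p<i\le m),$$

where $x\in\mathbb R^n$ and no function is assumed convex. Let $U=\{u\in\mathbb R^m: u_i\ge0 \text{ for } i>p\}$, and let $[w]$ be the projection of $w$ on $U$. The augmented Lagrangian is

$$F(x,u)=f(x)+\frac{|\lambda(x,u)|^2-|u|^2}{2c},\qquad \lambda(x,u)=[u+cg(x)].$$

The simplest method that changes the multipliers at every iteration is

$$u^{k+1}=u^k+\alpha\big(\lambda(x^k,u^k)-u^k\big),\qquad x^{k+1}=x^k-\eta F_x(x^k,u^{k+1}). \tag{1}$$

For equality constraints the first formula is the damped update $u+\alpha cg$ of Tripathi and Narendra (1972).

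Glad (1975) investigated whether the multipliers can be updated without waiting for a complete minimization of $F$. For several updates he obtained fast local convergence. His global theorem concerns a safeguarded scheme, in which an update may be rejected and $c$ may tend to infinity. It describes accumulation points, and he remarks that boundedness of the iterates is hard to guarantee. This leaves the question whether frequent updating converges globally by itself, with $c$ fixed, every update accepted and no bounds on the sequences assumed.

Later results with a bounded penalty either restrict the constraints or change the method.

- Xie and Wright (2021) and El Bourkhissi and Necoara (2023) treat equality constraints with independent gradients.
- Bolte, Sabach and Teboulle (2018) admit inequalities. They require the Jacobian of all constraints, active or not, to be surjective, and they assume bounded sequences.
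- Zhang and Luo (2020), for polyhedral constraints, and Pu, Sun and Zhang (2024), for convex ones, reach $O(\varepsilon^{-2})$ iterations by adding a slowly moving proximal centre. Zhu and Li (2026) treat nonconvex constraints with an auxiliary centre and truncated multipliers.
- Glad and Polak (1979) and Cartis, Gould and Toint (2011) use exact penalty functions, with a linear system or a convex subproblem at each step.

For nonconvex constraints, gradient methods with a growing penalty have bounds of about $\varepsilon^{-3}$ under a regularity condition; see Li et al. (2021) and Lu (2022). With complete minimizations the classical method can oscillate for every fixed $c$ (Wang, Yin and Zeng (2019)).

Here (1) is treated without modification. The main hypothesis is a local error bound on each face of the feasible set. It holds for independent active gradients, for linear constraints and under constant rank. The starting point must lie in a compact level set of the violation without infeasible stationary points. For a large constant $N$ and $\eta\le 1/(Nc)$, the following is proved.

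- If the Mangasarian–Fromovitz condition holds and $N/c\le\alpha/\eta\le c/N$, the sequences are bounded and the Kuhn–Tucker residuals are square summable.
- If instead the data are semialgebraic or analytic and $N/c\le\alpha/\eta\le\bar\kappa$, with $\bar\kappa$ chosen before $N$, then $(x^k,u^k)$ converges to a Kuhn–Tucker pair. The multiplier sets may be unbounded.

No second order condition or strict complementarity is used. The first result appears to be new even for independent active gradients, and the second even for equality constraints.

Section 2 derives a descent inequality, and section 3 bounds the multipliers for a model algorithm. Section 4 applies this to (1) and to the proximal method of multipliers. Section 5 gives two counterexamples.

## 2. DISCUSSION OF DESCENT PROPERTIES

### 2.1 Properties of the constraints.

Norms are Euclidean and gradients are columns. Write $A(x)$ for the Jacobian of $g$, $L=f+u^Tg$ for the Lagrangian, and $P(x)=|[g(x)]|$ for the violation. Then

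$$F_x(x,u)=L_x(x,\lambda),\qquad F_u(x,u)=(\lambda-u)/c,\qquad |\lambda-c[g]|\le|u|,$$

and $F$ is concave in $u$. As in Glad (1975), progress is measured by

$$t(x,u)=\big(L_x,\ g_1,\dots,g_p,\ \min(-g_{p+1},u_{p+1}),\dots,\min(-g_m,u_m)\big),$$

which vanishes exactly at Kuhn–Tucker pairs.

For $J\subset\{p+1,\dots,m\}$, the *face* $Z_J$ is the set of feasible points with $g_i=0$ for all $i\in J$. Two assumptions are made throughout sections 2–4.

**(i)** The functions $f$ and $g$ are $C^2$, and $X=\{x:P(x)\le\rho\}$ is compact for some $\rho>0$.

**(ii)** For every $J$ and every $\bar x\in Z_J$ there is a constant $H$ such that, near $\bar x$,
$$\operatorname{dist}(x,Z_J)\le H\Big(P(x)+\sum_{i\in J}|g_i(x)|\Big).$$

Condition (ii) holds when $g$ is affine (Hoffman (1952)). It also holds under the relaxed constant rank condition. This requires that the gradients of the equalities, together with those of any subset of the active inequalities, have locally constant rank. That condition is inherited by the faces and implies an error bound (Minchenko and Stakhovski (2011)). Independent active gradients are a special case. Without inequalities, (ii) is the ordinary error bound for $g=0$.

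The next three conditions are used only where stated.

**(iii)** (Mangasarian–Fromovitz.) At a feasible $x$, no nonzero $\mu\in U$ that vanishes on the inactive constraints satisfies $A(x)^T\mu=0$.

**(iv)** The functions $f,g_i$ are semialgebraic or real analytic. More generally, their restrictions to balls may be definable in a common o-minimal structure on the real field.

**(v)** $A(x)^T[g(x)]\ne0$ at every infeasible $x\in X$.

The independence hypothesis of Glad's global theorem implies (ii), (iii) and (v).

The first lemma shows that a multiplier step cannot lie close to the null space of $A^T$, although this null space may be large. The compactness argument is of the kind used with quasinormality (Hestenes (1975)), but here the limiting vector may have negative components.

**Lemma 1.** There is a $\delta\in(0,\rho/4]$ such that $\delta|v|\le|A(x)^Tv|$ whenever $P(x)\le\delta$ and

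$$\begin{aligned} &v_i=g_i(x) &&\text{if } i\le p \text{ or } g_i(x)\ge0,\\ &g_i(x)\le v_i\le0 &&\text{if } i>p \text{ and } -2\delta\le g_i(x)<0,\\ &v_i=0 &&\text{if } i>p \text{ and } g_i(x)<-2\delta.\end{aligned} \tag{2}$$

Under (iii), $\delta$ can be chosen so that, for the same $x$, the inequality also holds for every $v\in U$ satisfying the last line of (2).

**Proof.** Each assertion remains true when $\delta$ is decreased. If one of them fails for all $\delta$, there are $\delta_l\to0$ and admissible $x_l,v_l$ with $|A(x_l)^Tv_l|<\delta_l|v_l|$. Along a subsequence, $x_l$ tends to a feasible $\bar x$ and $v_l/|v_l|\to\mu$, where $|\mu|=1$ and $A(\bar x)^T\mu=0$.

Let $S=\{i:\mu_i\ne0\}$ and $J=\{i\in S:i>p\}$. For $i\in J$ the last line of (2) gives $g_i(x_l)\ge-2\delta_l$ for large $l$. Hence $\bar x\in Z_J$. In the case of the second assertion $\mu\in U$, which contradicts (iii).

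For the first assertion put $\sigma_l=P(x_l)+\sum_{i\in S}|g_i(x_l)|$. For $i\in S$ and large $l$, (2) shows that $g_i(x_l)$ has the sign of $\mu_i$ and that $|g_i(x_l)|\ge|\mu_i||v_l|/2$. Also $P(x_l)\le|v_l|$. So there is a $\gamma>0$ with

$$\mu^Tg(x_l)=\sum_{i\in S}|\mu_i||g_i(x_l)|\ge\gamma\sigma_l>0 .$$

Let $y_l$ be a point of $Z_J$ nearest to $x_l$. Then $y_l\to\bar x$, $\mu^Tg(y_l)=0$, and $|x_l-y_l|\le H\sigma_l$ by (ii). The gradient of $\mu^Tg$ vanishes at $\bar x$. Therefore $\mu^Tg(x_l)=o(|x_l-y_l|)=o(\sigma_l)$, a contradiction. ∎

Fix this $\delta$, and a closed ball $B$ containing all points within distance 1 of $X$. Define a second residual, which is affine in $u$:

$$T(x,u)=\Big(L_x(x,u),\ \big(u_i\psi_i(x)\big)_{i>p}\Big),\qquad \psi_i=\max(0,-g_i-\delta)/\delta .$$

The function $|T|^2$ is $C^1$. There is a constant $C_0$ such that, for $x,x'\in B$,

$$\begin{gathered}|T(x,u)|\le C_0(1+|u|),\qquad |T(x,u)-T(x,u')|\le C_0|u-u'|,\\ |T(x,u)-T(x',u)|\le C_0(1+|u|)|x-x'| .\end{gathered} \tag{3}$$

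**Lemma 2.** Let $c\ge1$, $P(x)\le\delta$, $u\in U$ and $|u|\le c\delta$. Put $\lambda=\lambda(x,u)$, $R=|T(x,u)|$ and $r=|F_x(x,u)|$. If $C_0$ is large enough, depending only on the problem, then

$$|T(x,\lambda)|=r,\qquad |\lambda-u|\le C_0(R+r),\qquad |t(x,u)|\le C_0(R+r).$$

Under (iii), also $|\lambda|\le C_0(1+r)$.

**Proof.** If $i>p$ and $\lambda_i>0$, then $g_i>-u_i/c\ge-\delta$, so $\psi_i=0$. Thus $T(x,\lambda)=(F_x,0)$.

The vector $v=(\lambda-u)/c$ has components $g_i$ for $i\le p$ and $\max(g_i,-u_i/c)$ for $i>p$. Write $v=v'+v''$, where $v''$ contains the components with $i>p$ and $g_i<-2\delta$. For these, $cv_i=-u_i$ and $\psi_i\ge1$, so $c|v''|\le R$. The vector $v'$ satisfies (2), and Lemma 1 gives

$$\delta c|v'|\le|A^T(\lambda-u)|+\|A\|\,c|v''|\le r+R+\|A\|R .$$

This proves the second relation.

Since $c\ge1$, one has $|\min(-g_i,u_i)|\le|\min(-cg_i,u_i)|=c|v_i|$ for $i>p$, and $|g_i|\le c|v_i|$ for $i\le p$. Hence $|t|\le R+|\lambda-u|$, which gives the third relation.

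Under (iii), Lemma 1 applied to $\lambda$ gives $\delta|\lambda|\le|A^T\lambda|\le r+|f_x|$. ∎

### 2.2 Descent when u is updated at each iteration.

From now on $c\ge1$, $0<\eta\le1$ and $0<\alpha\le1$. The ratio

$$\kappa=\alpha/\eta$$

measures the speed of the multipliers relative to that of $x$. A constant $\theta>0$ is fixed.

**Algorithm A1.** Start from $x^0$ and $u^0\in U$, and repeat:

1) Put $\lambda^k=\lambda(x^k,u^k)$ and $u^{k+1}=(1-\alpha)u^k+\alpha\lambda^k$.

2) Find $x^{k+1}\in B$ such that
$$F(x^k,u^{k+1})-F(x^{k+1},u^{k+1})\ge\theta\Big(\frac{|x^{k+1}-x^k|^2}{\eta}+\eta\,|F_x(x^{k+1},u^{k+1})|^2\Big). \tag{4}$$

The requirements in step 2) are imposed only when $P(x^k)\le\rho/4$ and $|u^{k+1}|\le c\rho/4$. The proofs show that these two inequalities always hold.

Put $s_k=|x^{k+1}-x^k|$, $r_k=|F_x(x^k,u^k)|$, $R_k=|T(x^k,u^k)|$ and

$$V_k=F(x^k,u^k)+\frac KcR_k^2+\theta\eta r_k^2,\qquad K=2C_0^2+1 .$$

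The idea of adding a squared residual to $F$ goes back to Di Pillo and Grippo (1979). Here it is used only in the analysis.

Until section 4 the start is assumed to satisfy, for some $M_0\ge1$,

$$1+|u^0|\le M_0,\qquad cP(x^0)\le M_0. \tag{5}$$

The letter $C$ denotes constants that depend only on the problem and on $\theta$.

**Lemma 3.** There is a $C_1\ge1$, depending only on the problem and $\theta$, with the following property. Suppose that (5) holds, that $M\ge M_0$, that $C_1M^2/c\le\kappa\le M$, and that $1+|u^j|\le M$ for $j\le k$. Then $P(x^j)\le\delta$ and $|u^j|\le c\delta$ for $j\le k$. For $j<k$,

$$R_{j+1}\le(1-\alpha)R_j+\alpha r_j+C_0(1+|u^{j+1}|)s_j, \tag{6}$$

$$V_j-V_{j+1}\ge\frac\theta2\Big(\frac{s_j^2}\eta+\eta r_j^2\Big)+\frac\alpha cR_j^2 . \tag{7}$$

Moreover

$$\sum_{j\le k}\Big(\frac\theta2\eta r_j^2+\frac\alpha cR_j^2\Big)\le V_0-F(x^k,u^k)\le\Delta:=C\Big(1+\frac{M^2}c+\eta M_0^2\Big). \tag{8}$$

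**Proof.** The conditions on $\kappa$ imply that each of $1/c$, $M/c$, $\kappa/c$ and $\eta M_0^2/c$ is at most $1/C_1$. If $C_1\ge1/\delta$, then $M\le c\delta$ and $P(x^0)\le\delta$. Since $|\lambda^0|\le2M_0$, both $r_0$ and $R_0$ are at most $CM_0$. Thus

$$V_0\le f(x^0)+C(M_0^2/c+\eta M_0^2).$$

For $x\in B$ and $|u|\le M$ it follows that

$$V_0-F(x,u)\le\Delta-|\lambda(x,u)|^2/(2c). \tag{9}$$

If also $F(x,u)\le V_0$, then

$$P(x)\le\frac{|\lambda|+|u|}c\le\sqrt{2\Delta/c}+\frac Mc\le\frac C{\sqrt{C_1}}\le\delta \tag{10}$$

for large $C_1$.

Suppose inductively that $j<k$, $P(x^j)\le\delta$ and $V_j\le V_0$. Since $T$ is affine in $u$, Lemma 2 gives $|T(x^j,u^{j+1})|\le(1-\alpha)R_j+\alpha r_j$. Together with (3) this proves (6). Convexity of the square, with weights $1-\alpha,\alpha/2,\alpha/2$, then gives

$$R_{j+1}^2\le(1-\alpha)R_j^2+2\alpha r_j^2+2C_0^2M^2s_j^2/\alpha .$$

By concavity in $u$ and Lemma 2,

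$$F(x^j,u^{j+1})-F(x^j,u^j)\le\frac\alpha c|\lambda^j-u^j|^2\le2C_0^2\frac\alpha c(R_j^2+r_j^2).$$

Combining these estimates with (4),

$$V_j-V_{j+1}\ge\Big(\theta-\frac{2KC_0^2M^2}{\kappa c}\Big)\frac{s_j^2}\eta+\Big(\theta-(2C_0^2+2K)\frac\kappa c\Big)\eta r_j^2+\frac\alpha cR_j^2 .$$

For large $C_1$ this gives (7). In particular $F(x^{j+1},u^{j+1})\le V_{j+1}\le V_0$, so $P(x^{j+1})\le\delta$ by (10). This completes the induction.

To obtain (8), sum (7), add $V_k-F(x^k,u^k)=KR_k^2/c+\theta\eta r_k^2$, and use (9). ∎

## 3. DISCUSSION OF GLOBAL CONVERGENCE

Lemma 3 requires $c$ to be large compared with a bound on the multipliers, while the multipliers themselves depend on $c$. It is therefore necessary to find a bound that is independent of $c$. In both theorems below the parameters satisfy

$$NM_0^2/c\le\kappa\le M_0. \tag{11}$$

This implies $c\ge NM_0\ge N\kappa$.

### 3.1 The Mangasarian–Fromovitz case.

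**Theorem 1.** Assume (i), (ii) and (iii). There is an $N$, depending only on the problem and $\theta$, such that every run of A1 satisfying (5) and (11) has

$$x^k\in X,\qquad |u^k|\le CM_0,\qquad \sum_{k=0}^\infty|t(x^k,u^k)|^2\le CM_0^2\,c/\alpha .$$

In particular, every accumulation point is a Kuhn–Tucker pair, and at most $CM_0^2c/(\alpha\varepsilon^2)$ iterates have $|t|>\varepsilon$.

**Proof.** Suppose that the hypotheses of Lemma 3 hold up to $k$, for an $M$ to be chosen. One has

$$u^{k+1}=(1-\alpha)^{k+1}u^0+\alpha\sum_{j\le k}(1-\alpha)^{k-j}\lambda^j ,$$

and $|\lambda^j|\le C_0(1+r_j)$ by Lemma 2. The Cauchy–Schwarz inequality gives

$$|u^{k+1}|\le|u^0|+C_0+C_0\Big(\alpha\sum_{j\le k}r_j^2\Big)^{1/2}.$$

By (8), (11) and $\kappa\eta\le1$,

$$\alpha\sum_{j\le k}r_j^2\le\frac{2\kappa\Delta}\theta\le C\Big(M_0^2+\frac{M^2}N\Big).$$

Hence $1+|u^{k+1}|\le C_2(M_0+M/\sqrt N)$, where $C_2\ge1$ depends only on the problem and $\theta$.

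Choose $M=2C_2M_0$ and $N=4C_1C_2^2$. Then (11) implies the conditions on $\kappa$ in Lemma 3, and $1+|u^{k+1}|\le M$. By induction Lemma 3 applies for all $k$. Since $\Delta\le CM_0^2$ and $1/\eta\le c/\alpha$, the bound on the sum follows from (8) and Lemma 2. ∎

### 3.2 Semialgebraic and analytic problems.

Without (iii), a bound on $A^Tu$ gives no bound on $u$. Each multiplier step is transversal to the null space of $A^T$, but this space turns as $x$ moves, so the multipliers can drift along it. The drift will be bounded in terms of the length of the path of $x$. For this purpose a length estimate that is uniform in $c$ is needed.

**Lemma 4.** Let $D$ be a compact convex semialgebraic set. Let $W_\pi$ be a family of $C^1$ functions such that $W_\pi(z)$ and $\nabla W_\pi(z)$, $z\in D$, are definable in $(\pi,z)$. Then there is a $\Lambda_0$, independent of $\pi$, with the following property.

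Let $\eta,\Gamma>0$, and let $z_0,\dots,z_k\in D$ have nonincreasing values of $W_\pi$. Put

$$d_j=\big(\eta\,(W_\pi(z_j)-W_\pi(z_{j+1}))\big)^{1/2}.$$

If $d_j\le\Gamma$ and $\eta|\nabla W_\pi(z_j)|\le\Gamma d_j$ for all $j<k$, then $\sum_{j<k}d_j\le\Lambda_0\Gamma$.

This is a discrete form of the length bounds of Kurdyka (1998) and D'Acunto and Kurdyka (2021). Related discrete arguments are found in Attouch, Bolte and Svaiter (2013) and Josz (2023). A proof is given in the appendix.

**Theorem 2.** Assume (i), (ii) and (iv). For each $M_0\ge1$ there are $N$ and $\Lambda$, depending only on the problem, $\theta$ and $M_0$, such that every run of A1 satisfying (5) and (11) has $x^k\in X$ and

$$\sum_{k=0}^\infty\Big(|x^{k+1}-x^k|+|u^{k+1}-u^k|+\alpha|t(x^k,u^k)|\Big)\le\Lambda .$$

In particular, $(x^k,u^k)$ converges to a Kuhn–Tucker pair, and at most $\Lambda/(\alpha\varepsilon)$ iterates have $|t|>\varepsilon$.

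**Proof.** Let $M\ge M_0$ be a number to be chosen, and put $N=C_1M^2$. In this proof constants may depend on $M_0$, but not on $M$, $c$, $\eta$, $\alpha$ or $k$. Suppose that $1+|u^j|\le M$ for $j\le k$. Then Lemma 3 applies. Since $c\ge M^2$, one has $\Delta\le C$.

*The length of the path.* Put $\omega=(\kappa c)^{-1/2}$. Then $\omega M\le1$ and $c\omega=\sqrt{c/\kappa}\ge1$. With $\pi=(c,\omega,\eta)$, define

$$W_\pi(x,w,\zeta)=F(x,w/\omega)+\frac Kc|T(x,w/\omega)|^2+\frac{\theta\zeta^2}\eta,\qquad z_j=(x^j,\ \omega u^j,\ \eta r_j).$$

Then $W_\pi(z_j)=V_j$. By (8) and $\eta\le1$, the points $z_0,\dots,z_k$ lie in the fixed set $D=B\times\{|w|\le1\}\times[0,C]$, and $d_j\le C$. By (iv) the family is definable on $D$.

For $j<k$, inequality (7) gives

$$s_j\le Cd_j,\qquad \eta r_j\le Cd_j,\qquad \frac{\eta R_j}{c\omega}\le d_j. \tag{12}$$

By (3) and Lemma 2, the partial gradients at $z_j$ satisfy

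$$|W_x|\le r_j+\frac{CMR_j}c,\qquad |W_w|\le\frac{C(R_j+r_j)}{c\omega},\qquad |W_\zeta|=2\theta r_j .$$

Since $M/c\le1/(c\omega)\le1$, it follows from (12) that $\eta|\nabla W_\pi(z_j)|\le Cd_j$. Lemma 4, (12) and $\eta r_k\le C$ now give

$$\sum_{j<k}s_j\le C,\qquad \alpha\sum_{j\le k}r_j=\kappa\sum_{j\le k}\eta r_j\le C. \tag{13}$$

*The multipliers.* Put $a_j=1+|u^j|$ and let $l\le k$. Summing (6) over $j<l$, and using $\alpha R_l\le R_l$, gives

$$\alpha\sum_{j\le l}R_j\le R_0+\alpha\sum_{j<l}r_j+C_0\sum_{j=1}^la_js_{j-1}. \tag{14}$$

By Lemma 2, $|u^{j+1}-u^j|\le C_0\alpha(R_j+r_j)$. Therefore

$$a_{l+1}\le C+C\sum_{j=1}^la_js_{j-1}\qquad(0\le l\le k).$$

The discrete Gronwall inequality and (13) give

$$a_{k+1}\le C\exp\Big(C\sum_{j<k}s_j\Big)\le C_3,$$

where $C_3$ does not depend on $M$. The choice $M=\max(M_0,C_3)$ closes the induction.

Now let $k\to\infty$ in (13) and (14). This bounds $\sum s_j$ and $\alpha\sum(R_j+r_j)$, and Lemma 2 completes the proof. ∎

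## 4. PRESENTATION OF ALGORITHMS

**Algorithm A2** is iteration (1). It evaluates $(f_x,g,A)$ once per iteration and solves no subproblem. For this algorithm the restriction (5) on the starting point can be removed.

**Theorem 3.** Assume (i), (ii) and (v), and let $b\ge0$. Consider runs of A2 from any $x^0\in X$ and any $u^0\in U$ with $|u^0|\le b$.

(a) Under (iii) there is an $N$, depending only on the problem and $b$, such that the conditions
$$\eta\le\frac1{Nc},\qquad \frac Nc\le\frac\alpha\eta\le\frac cN$$
imply that $x^k\in X$, that $u^k$ is bounded, and that $\sum|t(x^k,u^k)|^2<\infty$.

(b) Under (iv), for each $\bar\kappa>0$ there is an $N$, depending only on the problem, $b$ and $\bar\kappa$, such that the conditions
$$\eta\le\frac1{Nc},\qquad \frac Nc\le\frac\alpha\eta\le\bar\kappa$$
imply that $(x^k,u^k)$ converges to a Kuhn–Tucker pair and that $\sum|t(x^k,u^k)|<\infty$.

**Proof.** First, A2 is an instance of A1. If $|u|\le c\rho/4$, then on $B$ the gradient $F_x(\cdot,u)$ is bounded by $Cc$ and has Lipschitz constant $Cc$. Take $N\ge C$. A step from $x^k\in X$ then has length at most 1, and so it stays in $B$. It reduces $F$ by at least $s_k^2/(2\eta)$, and $r_{k+1}\le2s_k/\eta$. Thus (4) holds with $\theta=1/10$.

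It remains to show that the run reaches a point satisfying (5). The gradient of $P^2/2$ is $G=A^T[g]$, which is Lipschitz on $B$. There is a $\gamma>0$ with

$$|G|^2\ge4\gamma P^2\quad\text{on } X.$$

This follows from Lemma 1, with $v=[g]$, where $P\le\delta$. On the rest of $X$ it follows from (v) and compactness.

With $h=\eta c\le1/N$, the step can be written

$$x^{k+1}=x^k-h\big(G(x^k)+\xi_k\big),\qquad |\xi_k|\le C(1+|u^{k+1}|)/c .$$

Suppose that $x^k\in X$ and $|\xi_k|\le|G(x^k)|/2$. For large $N$ the step then stays in $B$ and reduces $P^2/2$ by at least $h|G(x^k)|^2/4$. Hence

$$P(x^{k+1})\le(1-\gamma h)P(x^k). \tag{15}$$

Also $|u^{k+1}|\le|u^k|+\kappa hP(x^k)$. If (15) has held at all indices below $k$, then both $1+|u^k|$ and $1+|u^{k+1}|$ are at most

$$M_1=1+b+\kappa\rho/\gamma .$$

In that case (15) holds at $k$ as well, unless $cP(x^k)\le CM_1$. So after $O(1+h^{-1}\log c)$ steps, all in $X$, condition (5) holds with $M_0=C_4(1+\kappa)$. Here $C_4\ge1$ depends only on the problem and $b$.

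In case (a), $(1+\kappa)^2\le4\kappa c/N$. For large $N$, condition (11) therefore holds with the constant of Theorem 1, and that theorem applies. In case (b), apply Theorem 2 with $M_0=C_4(1+\bar\kappa)$. ∎

The constant $N$ need not be known.

**Algorithm A3.**

0) Put $c=1$.

1) Run A2 from $(x^0,u^0)$ with $\eta=\alpha=c^{-2}$.

2) If the sum of $|t|^2$ over the current run exceeds $c^4$, double $c$ and return to 1).

**Corollary 1.** Assume (i), (ii), (v), and either (iii) or (iv). Let $x^0\in X$ and $u^0\in U$. Then A3 changes $c$ only finitely often, $t\to0$, and the total number of iterates with $|t|>\varepsilon$ is $O(\varepsilon^{-2})$.

**Proof.** Here $\kappa=1$, so Theorem 3 applies for large $c$. The initial steps in its proof contribute $O(c\log c)$ to the sum. By Theorem 1 or 2, the remaining steps contribute $O(c^3)$. Thus no restart occurs once $c$ is large enough. Any run with parameter $c$ contains at most $1+c^4/\varepsilon^2$ iterates with $|t|>\varepsilon$. ∎

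**Algorithm A4** is the proximal method of multipliers of Rockafellar (1976). It uses step 1) of A1 with $\alpha=1$. The point $x^{k+1}$ is a minimizer over $B$ of $F(x,u^{k+1})+|x-x^k|^2/(2\eta)$.

**Corollary 2.** Assume (i) and (ii). Fix a feasible $x^0$, a vector $u^0\in U$ and $\eta\in(0,1]$. For all sufficiently large $c$, the conclusion of Theorem 1 holds for A4 under (iii), and that of Theorem 2 holds under (iv).

**Proof.** Let $P(x^k)\le\rho/4$ and $|u^{k+1}|\le c\rho/4$. Then $|\lambda(x^k,u^{k+1})|\le c\rho/2$. Since the step does not increase $F$, it follows that $P(x^{k+1})\le3\rho/4+C/\sqrt c$.

For large $c$ the minimizer is therefore in $X$, and hence interior to $B$. This gives $r_{k+1}=s_k/\eta$. The decrease of $F$ is at least $s_k^2/(2\eta)$, so (4) holds with $\theta=1/4$. Take $M_0=\max(1+|u^0|,1/\eta)$. Then (5) holds, and (11) holds for large $c$. ∎

## 5. BEHAVIOUR ON TWO TEST PROBLEMS

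For both problems, exact runs of A2 are constructed. The plane is identified with $\mathbb C$.

**SLAT.** The variables are $y\in\mathbb C$ and $\tau\in\mathbb R$. Let $e_j=e^{2\pi ij/3}$, $0<\beta\le1/2$ and $\ell\in\{2,3\}$.

$$\begin{aligned}&\text{minimize}&& f=\tau-|y|^2-(\beta/\ell)|y|^\ell\\ &\text{subject to}&& g_j=|y|^2+\operatorname{Re}(\bar e_jy^2)-\tau\le0\quad(j=1,2,3),\\ &&& g_4=\tau-1\le0 .\end{aligned}$$

The geometry is of the kind used by Anitescu (2000) to show that an augmented Lagrangian need not be locally convex. The constraints are convex and at most quadratic, and $(0,1/2)$ is strictly feasible. Thus (i), (iii), (iv) and (v) hold for every $\rho$. Only (ii) fails: the face with $J=\{1,2,3\}$ is the origin, while its residual at $(y,|y|^2)$ is $O(|y|^2)$.

**Theorem 4.** Let $c\ge1$ and $\eta,\alpha\in(0,1]$. Suppose that $\kappa\le1/(3\beta)$ if $\ell=2$, and that $\kappa\le c/\beta^2$ if $\ell=3$. Then A2 has a bounded run on SLAT with $|u^0|\le1$, $cP(x^0)\le1$ and $\inf_kP(x^k)>0$.

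**Proof.** Consider states with $\tau=|y|^2<1$, $u_4=0$ and $u_j=\frac13+\operatorname{Re}(\bar e_jw)$. If $|w|+c|y|^2\le1/3$, then $\lambda_4=0$ and $\lambda_j=\frac13+\operatorname{Re}(\bar e_j(w+cy^2))$. Consequently $F_\tau=0$, and A2 becomes

$$w_{k+1}=w_k+\alpha cy_k^2,\qquad y_{k+1}=y_k+\eta\beta|y_k|^{\ell-2}y_k-3\eta(w_{k+1}+cy_k^2)\bar y_k .$$

Take

$$y_k=a\,e^{ik\varphi},\qquad w_{k+1}=\frac{\alpha c}2(1-i\cot\varphi)\,y_k^2,\qquad a>0,$$

where $k=-1$ defines $w_0$. The first recursion is then satisfied. With $S=\frac32\eta ca^2$, the imaginary and real parts of the second are

$$\frac{\sin^2\varphi}{\cos\varphi}=\alpha S,\qquad \eta\beta a^{\ell-2}=(2+\alpha)S-(1-\cos\varphi).$$

The first of these equations defines $\varphi\in(0,\pi/2)$ continuously in $a$, and it gives $1-\cos\varphi\le\alpha S$. The right side of the second thus lies between $2S$ and $3S$. Its left side divided by $S$ equals $2\beta a^{\ell-4}/(3c)$, which decreases from $\infty$ to $0$. Hence there is a solution $a>0$, and it satisfies $3ca^{4-\ell}\le\beta$.

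For both values of $\ell$ this gives $ca^2\le1/6$ and $\kappa ca^2\le1/9$. Then $S\le1/4$, $\cos\varphi\ge3/4$ and

$$|w_k|^2=\frac{\kappa ca^2}{6\cos\varphi}<\frac1{36}.$$

So the assumed inequalities hold at every step, and the sequence is a run of A2. Along it $a^2/2\le P(x^k)\le\sqrt3\,a^2$. The multipliers are nonnegative with sum 1. ∎

Condition (ii) therefore cannot be omitted from Theorems 1–3, even when (iii) and (iv) both hold. For $\ell=2$ the objective is quadratic. For $\ell=3$ the failure covers the whole parameter range of Theorem 3(a).

**CIRC.** The variables are $y,z\in\mathbb C$.

$$\text{minimize } -\operatorname{Re}(\bar zy)\qquad\text{subject to}\qquad z=0,\quad (|y|^2-1)/2=0 .$$

This is a rotating relative of the example of Wang, Yin and Zeng (2019). With $\rho=1/4$ the constraint gradients are independent on $X$, and all of (i)–(v) hold.

**Theorem 5.** Let $c\ge4$, $\eta,\alpha\in(0,1]$ and $\kappa<1/c$. Then A2 has a bounded run on CIRC with $|u^0|\le4$ along which $P(x^k)$ is a constant in $(0,1/c]$.

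**Proof.** Let $w\in\mathbb C$ and $\nu\in\mathbb R$ be the multipliers. Where $|y|=1$, one has $F_y=\nu y-z$ and $F_z=w+cz-y$, and $\nu$ does not change.

Try $y_k=e^{ik\varphi}$, $z_k=ay_k$ and $w_{k+1}=by_k$, with $a,b\in\mathbb C$. With $E=(e^{i\varphi}-1)/\eta$, the iteration reduces to

$$b=\frac{\alpha c}2\Big(1-i\cot\frac\varphi2\Big)a,\qquad Ea=1-b-ca,\qquad E=a-\nu .$$

The first two equations give $a=1/Q$, where

$$Q=E+c+\frac{\alpha c}2\Big(1-i\cot\frac\varphi2\Big).$$

The third has a real solution $\nu$ exactly when $\operatorname{Im}(1/Q)=\operatorname{Im}E$.

Since $\eta\alpha c<1$, there is a $\varphi_0\in(0,\pi/2)$ with $1-\cos\varphi_0=\eta\alpha c/2$. On $(0,\varphi_0]$ one has $\operatorname{Re}Q\ge c$ and $|E|^2\le\kappa c<1$. At $\varphi_0$ the number $Q$ is real, so $\operatorname{Im}(1/Q)<\operatorname{Im}E$. As $\varphi\to0$,

$$\operatorname{Im}(1/Q)\sim\frac\varphi{\alpha c},\qquad \operatorname{Im}E\sim\frac\varphi\eta,$$

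and the inequality is reversed because $\kappa c<1$. Hence there is a solution $\varphi$. For it, $0<|a|\le1/c$, $|b|\le3$ and $|\nu|\le2$, and $P(x^k)=|a|$. ∎

The lower limit $N/c$ on $\alpha/\eta$ is thus sharp up to the constant.

## 6. CONCLUSIONS

Under the conditions of Theorem 3, the multipliers can be updated after every gradient step with a fixed penalty and without an acceptance test. Boundedness of both sequences is part of the conclusion. The property that makes this possible is the error bound on the faces. SLAT shows that Slater's condition does not suffice, even with convex constraints. CIRC shows that the multipliers must keep pace with $x$, since too much damping can prevent convergence on a regular problem.

Some questions remain. Condition (ii) is not shown to be necessary for each individual problem. The upper limits on $\alpha/\eta$ are not shown to be sharp. The constants depend on the problem, and those of Theorem 2 are not explicit.

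## 8. APPENDIX

**Proof of Lemma 4.** Two standard facts about o-minimal structures are used; see van den Dries and Miller (1996).

- A definable family of nonempty sets has a definable selection.
- For a definable family of real functions on intervals, there is a common bound on the number of points that must be removed to make each function $C^1$ and monotone on the remaining open intervals.

For $s$ in the interval $W_\pi(D)$ put

$$\phi(s)=\min\{|\nabla W_\pi(z)|:z\in D,\ W_\pi(z)=s\},$$

and choose a minimizer $\chi(s)$ definably in $(\pi,s)$. There is a number $q$, independent of $\pi$, with the following property. After removal of at most $q$ points, including the end points, $\phi$ and all coordinates of $\chi$ are $C^1$ and monotone on each remaining interval.

Differentiating $W_\pi(\chi(s))=s$ gives $1\le\phi(s)|\chi'(s)|$ on these intervals. If $D\subset\mathbb R^{n'}$, it follows that

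$$\int_{W_\pi(D)}\frac{ds}{\phi(s)}\le\int|\chi'(s)|\,ds\le q\,n'\operatorname{diam}D=:\Lambda_1 .$$

Write $W_j=W_\pi(z_j)$, and let $I_j$ be the integral of $1/\phi$ over $[W_{j+1},W_j]$. Call $j$ exceptional if $j=k-1$, or if $d_j>0$ and this interval contains a removed point. Each removed point lies in at most two such intervals. So there are at most $2q+1$ exceptional indices, and each has $d_j\le\Gamma$.

For any other $j$ with $d_j>0$, the function $\phi$ is monotone on the interval. Therefore

$$d_j^2\le\eta\max\big(\phi(W_j),\phi(W_{j+1})\big)I_j\le\Gamma\max(d_j,d_{j+1})\,I_j .$$

Either $d_j\le d_{j+1}/2$, or this inequality gives $d_j\le2\Gamma I_j$. Summing over all $j<k$,

$$\sum d_j\le\tfrac12\sum d_j+2\Gamma\Lambda_1+(2q+1)\Gamma .$$

The lemma follows with $\Lambda_0=4\Lambda_1+4q+2$. ∎
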